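# UCB with nested clustering: the minimax price of running clusters independently

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose $K$ arms are grouped into nested clusters. Each cluster is run by its own learner, which sees only the pulls made inside that cluster and knows neither the horizon $T$ nor the global time. For every hierarchy of equal-sized clusters with $D$ levels, we show that the minimax regret is $2^{D/4}\sqrt{KT}$, up to a factor polylogarithmic in $K$. On the complete binary tree this is $K^{3/4}\sqrt T$. The lower bound holds for all such policies, including UCT and its variants, and persists if factors polylogarithmic in $T$ are allowed. The upper bound is attained by a UCB algorithm that favours clusters according to random ranks. For clusters of unequal sizes, the worst-case rate is $\Theta(2^{D/2}\sqrt{KT})$, with universal constants.

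## 1. Introduction

In the stochastic bandit problem, arm $i\in\{1,\dots,K\}$ yields independent rewards in $[0,1]$ from an unknown distribution with mean $\mu_i$. A learner pulls one arm per round. Let $\mu^*=\max_i\mu_i$, and let $N_i(T)$ count the pulls of arm $i$ in $T$ rounds. The regret is

$$R_T=\sum_{i=1}^K(\mu^*-\mu_i)N_i(T).$$

The best worst-case bound on $\mathbb E[R_T]$ has order $\sqrt{KT}$. The lower bound is due to (Auer et al., 2002). MOSS attains it when $T$ is known (Audibert & Bubeck, 2009), and a variant attains it using only the current time (Degenne & Perchet, 2016).

The ClusUCB algorithm of (Anonymous) splits the arms into equal clusters and treats each as a smaller bandit problem. It gives the horizon to every cluster, and its stated gap-independent bound is $O(\sqrt{KT\log K})$. That paper also seeks an anytime version, considers hierarchical clustering, and leaves the MOSS rate open. This suggests a question about the method itself: *if clusters are run as self-contained sub-problems, what does each level of clustering cost?*

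We call such policies *local*. On a fixed tree, UCT (Kocsis & Szepesvári, 2006), its polynomial version (Shah et al., 2019) and the selection rule of AlphaGo (Silver et al., 2016) are all local. Rules of this kind can have regret doubly exponential in the depth, or worse (Coquelin & Munos, 2007; Orseau & Munos, 2024). Already with two levels, running UCB over copies of UCB can give nearly linear regret (Arora et al., 2021). These lower bounds concern particular algorithms.

On the positive side, (Shah et al., 2019) obtain error $O(T^{-1/2})$ on a fixed tree without identifying the best dependence on the tree. Other guarantees use a prescribed confidence level or horizon (Coquelin & Munos, 2007; Kao et al., 2022), or let a master send importance weights to its base learners (Agarwal et al., 2017). To our knowledge, no minimax lower bound above $\sqrt{KT}$ was known for local policies as a class.

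The closest idea to our lower bound appears in (Gore & Kalyanakrishnan, 2026). They rule out polylogarithmic regret for indices that use only an arm's own history and are updated only when it is pulled. Their proof replays one instance inside another on a slower clock. We also use such a replay, for a different class of policies and for minimax regret.

### Our Work

We determine the minimax regret of local policies on every hierarchy of equal-sized clusters, up to a factor polylogarithmic in $K$. Each level costs a factor $2^{1/4}$, whatever the branching numbers are. We also determine, up to universal constants, the regret on the worst hierarchy of a given depth. In particular, the MOSS rate is attainable with any bounded number of levels, even when no cluster knows the horizon.

Table 1: Minimax regret. $\widetilde\Theta$ hides factors polylogarithmic in $K$ only.

| Policies | Hierarchy | Regret |
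|---|---|---|
| Horizon or global time shared | any | $\Theta(\sqrt{KT})$ (known) |
| Local | bounded depth | $\Theta(\sqrt{KT})$ |
| Local | equal-sized clusters, depth $D$ | $\widetilde\Theta(2^{D/4}\sqrt{KT})$ |
| Local | complete binary tree | $\widetilde\Theta(K^{3/4}\sqrt T)$ |
| Local | worst tree of depth $D\le K/2$ | $\Theta(2^{D/2}\sqrt{KT})$ |

Section 2 defines local policies and presents a first algorithm. Section 3 presents the algorithm for equal-sized clusters. The results are stated in Section 4, and the two main theorems are proved in Sections 5 and 6. Section 7 concludes, and Appendix A treats unequal clusters.

## 2. Local MOSS

**Notation.** A hierarchy is a rooted tree $\mathcal T$ whose $K\ge2$ leaves are the arms. Every internal node has at least two children. The root has depth $0$ and the largest depth is $D$, so a single partition into clusters has $D=2$. For a node $v$, let $K_v$ be the number of arms below it and $\mu_v$ their largest mean.

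The tree is *regular* if all leaves have depth $D$ and all nodes of depth $d<D$ have the same number $b_d$ of children. In that case $2^D\le K$. The tree is fixed before the reward distributions are chosen.

Each round starts at the root, and every visited node selects a child until an arm is reached. A policy is **local** if the selection at $v$ depends only on

- the arms pulled and rewards received during earlier visits to $v$, and
- a random seed drawn before play, which all nodes may share.

Nodes may use different rules and may know the whole tree. Define

$$A^*(\mathcal T)=\inf_{\text{local policies}}\ \sup_{T\ge1}\ \sup_{\text{instances}}\frac{\mathbb E[R_T]}{\sqrt T}.$$

We draw each arm's reward sequence in advance. The subtree at $v$ can then be run alone. Let $N_u^v(n)$ count the visits to a descendant $u$ during its first $n$ rounds. This is nondecreasing in $n$, and its law depends only on the arms below $v$. The counts in the full run satisfy

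$$N_u(T)=N^v_u(N_v(T)).\tag{1}$$

Let $\hat\mu_{i,s}$ average the first $s$ rewards of arm $i$. We use Hoeffding's maximal inequality (Hoeffding, 1963): for either sign and $u>0$,

$$\mathbb P\Big(\max_{s\le n}\pm s(\hat\mu_{i,s}-\mu_i)\ge u\Big)\le e^{-2u^2/n}.\tag{2}$$

We write $\log_+=\max(0,\log)$. In bounds, $c$ and $C$ denote positive universal constants that may change from line to line.

**The algorithm.** If $T$ is known, MOSS can be run locally: each node selects the child containing the largest index. Without $T$, a node has only its own visit count, which may be far smaller than the global time. Algorithm 1 compensates by widening the confidence interval by $\sqrt2$ per level. It uses

$$\psi_d(x,s)=2^{d/2}\,\frac{\sqrt{\log_+(x/s)}+3}{\sqrt s}.\tag{3}$$

> **Algorithm 1: LocalMOSS**
>
> At the $n$-th visit to a node $v$ of depth $d$:
> 1. Give each arm $i$ below $v$ with $s$ previous pulls the index $\hat\mu_{i,s}+\psi_d(n/K_v,s)$. The index is $+\infty$ if $s=0$.
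> 2. Select a child containing an arm of largest index.

## 3. Ranked UCB

Each cluster incurs an internal cost proportional to the square root of its number of visits. It is therefore wasteful to spread visits evenly over equally good clusters. Our second algorithm, for regular trees, concentrates them on a few randomly favoured clusters.

**Layers.** Set $d_0=D$ and $d_k=\lfloor 2d_{k-1}/3\rfloor$, stopping at $d_J=0$. Then $d_{J-1}=1$ and $J\le1+\log_{3/2}D$.

Layer $k\in\{1,\dots,J\}$ consists of the nodes with depth in $[d_k,d_{k-1})$, and has height $h_k=d_{k-1}-d_k$. Its *heads* are the nodes of depth $d_k$. The *blocks* of a head are its descendants of depth $d_{k-1}$. Each head has $B_k\ge2^{h_k}$ blocks.

Put $\rho_1=1$, $\rho_k=2^{h_{k-1}/2}$ for $k\ge2$, and $P_k=B_k\rho_k$. Since $h_k=\lceil d_{k-1}/3\rceil$, we have $h_{k-1}\le\frac32h_k+1$. Hence

$$\rho_k\le\sqrt2B_k^{3/4},\qquad \prod_{l\le k}\rho_l=2^{(D-d_{k-1})/2},\qquad \prod_{l\le J}P_l=K2^{(D-1)/2}\le K^{3/2}.\tag{4}$$

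**Parameters.** Let $\Lambda=\log_2K$, $\epsilon=K^{-3}$, $M_0=1$ and $G_k=144^{J-k+1}2^{d_k}\Lambda$ for $0\le k\le J$. For $k\ge1$, let

$$M_k=800P_kM_{k-1},\qquad \ell_k=\Lambda G_{k-1},\qquad \lambda_k=8\sqrt{\ell_kM_{k-1}}.$$

In the pseudocode, counts refer to completed visits.

> **Algorithm 2: RankedUCB**
>
> **Initialization.** Each head of layer $k$ independently gives its blocks uniformly random distinct ranks $\sigma_j\in\{1,\dots,B_k\}$. Set $w_j=\max\{1,P_k\sigma_j^{-7/4}\}$.
>
> **Selection at a node $u$ of layer $k$.** If a block below $u$ is unvisited, move towards it. Otherwise move towards a block $j$ below $u$ that maximizes
> $$V_j+\lambda_k\sqrt{\frac{w_j}{N_j}}+\epsilon\lambda_k\sum_{(p,q)}\frac{\sqrt{N_p}}{N_q},\tag{5}$$
> where $(p,q)$ ranges over the parent–child edges from $u$ to $j$.
>
> **Estimates.** At an arm, $V_i$ is the empirical mean. At a visited head $v$ of layer $k$,
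> $$V_v=\max\{V_j:\ j\text{ is a block of }v,\ N_j\ge N_v/(400P_k)\}.\tag{6}$$

The policy is local, and the set in (6) contains the most visited block. The first $B_k$ visits to a head go to distinct blocks. Every later visit reaches a block that maximizes the head's index, because the edge terms above a node are common to all blocks below it.

The edge term in (5) has the form used by AlphaGo (Silver et al., 2016). Unequal confidence widths appear in unbalanced MOSS (Lattimore, 2015), and heavy-tailed random preferences appear in follow-the-perturbed-leader (Honda et al., 2023).

## 4. Main results

**Theorem 1 (*Regret bound*).** *On every regular tree, for every instance and every $T\ge1$, RankedUCB satisfies*

$$\mathbb E[R_T]\le CD^{C}(\log K)\,2^{D/4}\sqrt{KT}.$$

*Proof.* See Section 5. □

**Theorem 2 (*Lower bound*).** *For each integer $a\ge0$ there is $c_a>0$ with the following property. Suppose a local policy on a regular tree satisfies $\mathbb E[R_T]\le A\sqrt T(\log eT)^a$ for all $T$ and all Bernoulli instances. Then*

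$$A\ge c_a\,\frac{2^{D/4}\sqrt K}{(\log K)^a}.$$

*Proof.* See Section 6. □

Since $D\le\log_2K$, the two theorems give the following.

**Corollary 1 (*Equal-sized clusters*).** *Every regular tree has $A^*(\mathcal T)=\widetilde\Theta(2^{D/4}\sqrt K)$. For the complete $b$-ary tree,*

$$A^*(\mathcal T)=\widetilde\Theta\Big(K^{\frac12+\frac1{4\log_2b}}\Big).$$

Unequal clusters can double the exponent of the depth factor.

**Theorem 3 (*Arbitrary clusters*).** *On every tree of depth $D$, LocalMOSS satisfies $\mathbb E[R_T]\le C2^{D/2}\sqrt{KT}$ for all $T$. For every $K\ge2D$, some tree with $K$ arms and depth $D$ has $A^*(\mathcal T)\ge c2^{D/2}\sqrt K$.*

*Proof.* See Appendix A. □

**Corollary 2 (*One partition*).** *For any partition of the arms into clusters, a local anytime policy has regret $O(\sqrt{KT})$.*

### Where the exponent comes from

The following outline is informal. Suppose the regret is at most $\sqrt{\kappa KT}$. An arm that appears optimal must then receive about $x=T/(\kappa K)$ pulls or more.

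If all clusters at one depth are tied, each receives at least about $x$ visits per arm. The regret budget lets it pass only $\kappa\sqrt x$ visits per arm to inferior sub-clusters. A local learner cannot tell whether it is tied with other clusters, so it obeys the same limit when it is itself inferior.

In $D$ steps, the map $x\mapsto\kappa\sqrt x$ takes $\exp(2^D)$ to $O(\kappa^2)$. At a horizon of order $K\exp(2^D)$, however, every arm needs order $2^D$ pulls. Hence $\kappa\gtrsim2^{D/2}$. To attain equality, most tied clusters must get only their minimum share, which is the purpose of the random ranks.

Long horizons are essential to this argument. If an upper bound $H$ on the horizon is known, UCB with bonus of order $\sqrt{(\log H)/s}$ is local and has regret $O(\sqrt{KT\log H})$ for $T\le H$. Our lower bounds concern expected regret guaranteed at all horizons.

## 5. Proof of Theorem 1

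For a head $v$ run alone, let $V_v(n)$ be its estimate after $n$ visits. Define its *routing regret* by

$$\mathcal R_v(n)=\sum_{j\text{ block of }v}(\mu_v-\mu_j)N_j^v(n).$$

This is nondecreasing in $n$. Telescoping along each path gives

$$R_T=\sum_{v\text{ head}}\mathcal R_v(N_v(T)).\tag{7}$$

We first analyze one layer, then propagate the estimates upwards, and finally average over the ranks. Lemmas 1 and 2 are deterministic.

### One layer

**Lemma 1.** *Fix a head $v$ of layer $k$, omit the subscript $k$, and write $N_j=N_j^v(n)$. Put $\alpha=2^{-h-1}$ and $\beta=\alpha/(24\Lambda)$. Suppose that*

$$|V_j(s)-\mu_j|\le\frac{\zeta\lambda}{\sqrt s}\Big(\frac ns\Big)^\beta\quad\text{for all blocks $j$ and }1\le s\le n.\tag{8}$$

*(a) If $\zeta\ge1$, then $\mathcal R_v(n)\le17\lambda\sqrt{Pn}\,(K^3\zeta)^{1/\alpha}$.*

*(b) If $\zeta=1/8$, then $\mathcal R_v(n)\le14\lambda\sqrt{Pn}$.*

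*(c) If $\zeta=1/8$ and $n\ge4P$, then*

$$N_j\le\max\Big\{\frac n{2P},\ 41\frac{w_j}{w_l}N_l\Big\}\quad\text{whenever }\mu_l\ge\mu_j.$$

*Moreover, every best block then has at least $n/(400P)$ visits.*

*Proof.* Note that $\sum_jw_j\le B+\frac73P\le4P$.

Consider a visit preceded by $t\ge B$ visits. Let $t=n_0\ge\dots\ge n_h=s$ be the current counts on the path to block $j$, and put $y=t/s\ge1$. A sum of positive numbers is at least any weighted geometric mean of them. With weights $2^e/(2^h-1)$ the intermediate counts cancel, so

$$\sum_{e=0}^{h-1}\frac{\sqrt{n_e}}{n_{e+1}}\ \ge\ s^{-1/2}y^{1/(2^{h+1}-2)}\ \ge\ s^{-1/2}y^\alpha .$$

The same sum is at most $h\sqrt n/s$. Writing $\zeta_t=\zeta(n/t)^\beta$, the head's index $U_j$ therefore satisfies

$$U_j\ge\mu_j+\frac\lambda{\sqrt s}\big(\sqrt{w_j}+\epsilon y^\alpha-\zeta_ty^\beta\big),\tag{9}$$

$$U_j\le\mu_j+\phi_j(s),\qquad \phi_j(s)=\frac\lambda{\sqrt s}\Big(\sqrt{w_j}+\zeta(n/s)^\beta+\epsilon h\sqrt{n/s}\Big).\tag{10}$$

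Let $\theta_0=1/(3\Lambda)$, so that $\epsilon^{\theta_0}=1/2$. For any $\theta\in[\theta_0,1]$ we have $\beta\le\alpha\theta/8$ and

$$1+\epsilon y^\alpha\ge\epsilon^\theta y^{\alpha\theta}.\tag{11}$$

*Parts (a) and (b).* Fix a best block $*$, and put $\eta_t=(\mu_v-U_*)_+$ and $X=\zeta_t\epsilon^{-\theta}$. If $\eta_t>0$, then (9) and (11), applied to $*$, give $1\le y^{\alpha\theta-\beta}<X$. Consequently

$$\eta_t\le\lambda t^{-1/2}Xy^{1/2+\beta}\le\lambda t^{-1/2}X^{\frac{1/2+\alpha\theta}{\alpha\theta-\beta}}\le\lambda t^{-1/2}X^{1/(\alpha\theta)}.$$

The last step uses $\alpha\theta\le1/4$. Since $\sum_{t\le n}t^{-1/2}(n/t)^{1/8}\le3\sqrt n$,

$$\sum_t\eta_t\le3\lambda\sqrt n\,(\zeta\epsilon^{-\theta})^{1/(\alpha\theta)}.$$

We split the visits into three groups.

- The initial visits cost at most $\min(B,n)\le\lambda\sqrt{Pn}$.
- Later visits to a block with gap at most $2\eta_t$ cost at most $2\sum_t\eta_t$.
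- At any other visit to $j$, the inequality $U_j\ge U_*$ gives $\mu_v-\mu_j\le2\phi_j(s)$. If the last such visit has previous count $s$, there are at most $s$ of them. As $s\phi_j(s)$ is nondecreasing, they cost at most $2N_j\phi_j(N_j)$.

By concavity, $B^\beta\le2$ and $\epsilon hB\le1$,

$$\sum_jN_j\phi_j(N_j)\le\lambda\big(2\sqrt{Pn}+\zeta B^\beta\sqrt{Bn}+\epsilon hB\sqrt n\big)\le(3+2\zeta)\lambda\sqrt{Pn}.$$

Adding the three groups,

$$\mathcal R_v(n)\le\lambda\sqrt{Pn}\,\Big[7+4\zeta+6(\zeta\epsilon^{-\theta})^{1/(\alpha\theta)}\Big].$$

Take $\theta=1$ for (a) and $\theta=\theta_0$ for (b).

*Part (c).* Suppose $N_j>n/(2P)\ge2$, and consider the last visit to $j$. Its previous count is $s\ge N_j/2$. Thus $n/t\le n/s\le4P\le K^4$ and $(n/s)^\beta\le2$. By (10),

$$U_j\le\mu_j+\tfrac94\lambda\sqrt{w_j/s}.$$

For block $l$, we have $\zeta_t\le1/4$, and (11) with $\theta=\theta_0$ gives $\zeta_ty^\beta\le\frac12(1+\epsilon y^\alpha)$. By (9),

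$$U_l\ge\mu_l+\tfrac12\lambda\sqrt{w_l/N_l}.$$

Since $U_j\ge U_l$ and $\mu_l\ge\mu_j$, we obtain $N_j\le2s\le41w_jN_l/w_l$. Taking $l$ to be a best block and summing over $j$ gives $n\le n/2+164PN_l$, which proves the last claim. □

### Propagating the estimates

Let $\mathcal E(L,n)$ be the event that

$$|\hat\mu_{i,s}-\mu_i|\le\sqrt{\frac{L+\log(n/s)}s}\quad\text{for all arms $i$ and }1\le s\le n.$$

For $s\le n$, it implies $\mathcal E(L+\log(n/s),s)$. By (2), the probability of failure for one arm in the range $n2^{-q-1}<s\le n2^{-q}$ is at most $2e^{-L}2^{-q}$. Hence

$$\mathbb P(\mathcal E(L,n)^c)\le4Ke^{-L}.\tag{12}$$

Set $\ell_0=\infty$. Define $F_k(L)=1$ for $L\le\ell_k$ and $F_k(L)=e^{L/G_k}$ otherwise.

**Lemma 2.** *Let $v$ have depth $d_k$, let $L\ge20\Lambda$, and suppose $\mathcal E(L,n)$ holds. Then*

$$|V_v(n)-\mu_v|\le F_k(L)\sqrt{LM_k/n}.\tag{13}$$

*If $k\ge1$, then also $\mathcal R_v(n)\le17F_k(L)\lambda_k\sqrt{P_kn}$. If moreover $L\le\ell_k$, then (8) holds with $\zeta=1/8$.*

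*Proof.* We use induction on $k$. The case $k=0$ follows from the definition of $\mathcal E$.

For $k\ge1$, write $G=G_{k-1}=144\cdot2^hG_k$ and $L_s=L+\log(n/s)$. We have $3/G\le\beta$ and $\ell_{k-1}\ge2\ell_k$. The induction hypothesis gives, for every block $j$ and $s\le n$,

$$|V_j(s)-\mu_j|\le F_{k-1}(L_s)\sqrt{\frac{L_sM_{k-1}}s}=\frac\lambda{8\sqrt s}F_{k-1}(L_s)\sqrt{\frac{L_s}{\ell_k}}.\tag{14}$$

A block entering the maximum (6) has $n/s\le400P$, so $L_s\le2L$. Its estimation error is therefore at most

$$F_{k-1}(2L)\sqrt{LM_k/n}.\tag{15}$$

**Case a:** *$L\le\ell_k$.* Here $\sqrt{L_s/\ell_k}\le(n/s)^{1/G}$. If $L_s>\ell_{k-1}$, then $L_s\le2\log(n/s)$. So in all cases $F_{k-1}(L_s)\le(n/s)^{2/G}$. Thus (14) gives (8) with $\zeta=1/8$, and Lemma 1(b) bounds the routing regret.

If $n<4P$, then (13) is trivial because estimates lie in $[0,1]$. Otherwise a best block enters (6) by Lemma 1(c). Then (13) follows from (15) and $F_{k-1}(2L)=1$.

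**Case b:** *$L>\ell_k$.* Now $e^{L/G}\ge K$. Both $F_{k-1}(L_s)$ and $\sqrt{L_s/\ell_k}$ are at most $e^{L_s/G}$. So (8) holds with $\zeta=e^{2L/G}$, and Lemma 1(a) gives

$$\mathcal R_v(n)\le17\lambda\sqrt{Pn}\;e^{10\cdot2^hL/G}.$$

This implies the claimed regret bound.

The most visited block enters (6) and has gap at most $B\mathcal R_v(n)/n$. Also, $17\lambda\sqrt P\le5\sqrt{LM_k}$. Together with (15), this bounds the error of $V_v(n)$ by

$$6Ke^{10\cdot2^hL/G}\sqrt{LM_k/n}\le e^{12\cdot2^hL/G}\sqrt{LM_k/n}\le e^{L/G_k}\sqrt{LM_k/n}.\qquad\square$$

### Averaging over the ranks

**Lemma 3.** *For any fixed ordering of the blocks of a head,*

$$\mathbb E\sum_{j=1}^B\sqrt{\frac{w_j}{\max_{l\le j}w_l}}\le C\sqrt{B/\rho}.$$

*Proof.* Let $\tau_j=\min_{l\le j}\sigma_l$. The $j$-th term is at most $\tau_j^{7/8}(P^{-1/2}+\sigma_j^{-7/8})$.

For $j\ge2$, condition on $\sigma_j$. The smallest of $\sigma_1,\dots,\sigma_{j-1}$ has expected position $B/j$ among the remaining $B-1$ ranks. Hence $\mathbb E[\tau_j\mid\sigma_j]\le1+B/j\le2B/j$, and the last bound also holds for $j=1$.

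Jensen's inequality and $\sum_{j\le B}j^{-7/8}\le8B^{1/8}$ now bound the expected sum by

$$\sum_{j\le B}(2B/j)^{7/8}\big(P^{-1/2}+8B^{-7/8}\big)\le16\sqrt{B/\rho}+128B^{1/8}.$$

By (4), $B^{1/8}\le2^{1/4}\sqrt{B/\rho}$. □

### Summing over the layers

If $T<4K2^{D/2}$, the theorem follows from $R_T\le T$. Assume otherwise, and let $L^*$ be the least $L\ge20\Lambda$ for which $\mathcal E(L,T)$ holds.

**Case a:** *$L^*>20\Lambda$.* Each layer has at most $K$ heads, and each is visited at most $T$ times. By (7) and Lemma 2,

$$R_T\le17Ke^{L^*/2}\sum_k\lambda_k\sqrt{P_kT}.$$

Integrating (12) gives $\mathbb E[e^{L^*/2};\,L^*>20\Lambda]\le8Ke^{-10\Lambda}\le1/K$. This case contributes at most $17\sum_k\lambda_k\sqrt{P_kT}$ to the expected regret.

**Case b:** *$L^*=20\Lambda$.* We define visit budgets that depend only on the means and the ranks. Give the root the budget $T$. If a head $v$ of layer $k$ has budget $n_v$, order its blocks by decreasing mean, breaking ties in a fixed way, and set

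$$n_j=\min\Big\{n_v,\ \Big\lceil\frac{n_v}{P_k}+\frac{41n_vw_j}{\max_{l\le j}w_l}\Big\rceil\Big\}.$$

Since $n_j\ge n_v/P_k$, (4) shows that every head of layer $k$ satisfies $n_v\ge4P_k$ and $T/K^{3/2}\le n_v\le T$. In particular, $\mathcal E(22\Lambda,n_v)$ holds.

As $22\Lambda\le\ell_k$, Lemma 2 and Lemma 1(c) give $N_j^v(n_v)\le n_j$. By (1) and induction from the root, $N_v(T)\le n_v$ for every head. Therefore

$$R_T\le14\sum_k\lambda_k\sqrt{P_k}\sum_{v\text{ head of layer }k}\sqrt{n_v}.$$

The right side does not depend on the rewards, so we bound its unconditional expectation. The ranks drawn at $v$ are independent of $n_v$. Lemma 3 gives

$$\mathbb E\Big[\sum_j\sqrt{n_j}\ \Big|\ n_v\Big]\le C\sqrt{n_vB_k/\rho_k}.$$

Iterate this bound and add Case a, which is absorbed because $B_l/\rho_l\ge1/\sqrt2$. We obtain

$$\mathbb E[R_T]\le C^J\sqrt T\sum_{k=1}^J\Big(\lambda_k^2P_k\prod_{l>k}\frac{B_l}{\rho_l}\Big)^{1/2}.$$

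By definition, $\lambda_k^2P_k\le C^J\Lambda^22^{d_{k-1}}\prod_{l\le k}B_l\rho_l$. By (4), each parenthesis is thus at most

$$C^J\Lambda^2K\cdot\frac{2^{d_{k-1}}\,2^{(D-d_{k-1})/2}}{2^{(d_{k-1}-1)/2}}=C^J\Lambda^2K\,2^{(D+1)/2}.$$

The theorem follows from $J\le1+\log_{3/2}D$. □

## 6. Proof of Theorem 2

Let $\bar R_T$ be the policy's worst expected regret over Bernoulli instances. Hide one arm of mean $1$ uniformly among arms of mean $0$. In $K$ rounds, any policy wastes at least $(K-1)/2$ pulls on average, so

$$\bar R_K\ge K/4.\tag{16}$$

Put $g=2a+4$. For $D<2g+4$, the theorem follows from (16). Assume $D\ge2g+4$, and suppose that $A<c_a2^{D/4}\sqrt K/(\log K)^a$ for a sufficiently small $c_a$.

**Scales.** Writing $k=D-d$, define

$$\delta_d=2^{-k}/8,\qquad x_d=2^{D-4+2gk}\,4^{2^k}\qquad(0\le d\le D).$$

For $d<D$, put $T_d=\lceil Kx_{d+1}\sqrt{x_d}\rceil$. Then

$$x_{d+1}/\sqrt{x_d}=2^{D/2-2+g(k-2)}\ge1,$$

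so $T_d\ge2x_d$. Also $\log(eT_d)\le C_a2^k\log K$, where $C_a$ depends only on $a$. The assumed regret bound gives

$$\bar R_{T_d}\le c_aC_a^a2^{g+3/2}\,4^{-k}Kx_{d+1}\le\frac{\delta_d^2Kx_{d+1}}{48}.\tag{17}$$

**Instances.** Set $m_D=1/4$ and $m_d=m_{d+1}+\delta_d$, so that $m_0<3/8$. Every internal node independently marks a uniformly random set of $\lfloor b_d/2\rfloor$ children, where $d$ is its depth.

For $d<D$, define a Bernoulli instance $\mu^{(d)}$ as follows. Consider an arm with path $u_0,\dots,u_D$. Let $e\ge d$ be the first index for which $u_{e+1}$ is unmarked, with $e=D$ if there is none. Give the arm mean $m_e$.

Let $K_d$ be the number of arms below a node of depth $d$. In $\mu^{(d)}$, every such node has at least $K_d/2$ optimal arms. Every arm below a marked node of depth $d+1$ has gap at least $\delta_d$.

Draw a path $v_0,\dots,v_D$ from the root by choosing a uniformly random marked child at each step. Define

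$$H_d=\Big\{N^{v_d}_{v_{d+1}}(K_dx_d/4)>K_{d+1}x_{d+1}/4\Big\}.$$

**Lemma 4.** *Under $\mu^{(0)}$, averaged over the marks and the path, $\mathbb P(H_d)\le2\delta_d$.*

*Proof.* The instances $\mu^{(0)}$ and $\mu^{(d)}$ agree below $v_d$. By locality, we may compute the probability under $\mu^{(d)}$.

Condition on the marks made by nodes of depth at least $d$. This fixes $\mu^{(d)}$ and leaves $v_{d+1}$ uniform among the marked nodes of depth $d+1$. Abbreviate $x=x_d$, $x'=x_{d+1}$, $\delta=\delta_d$ and $T=T_d$. By (1), $H_d$ implies one of the following two events.

**Case a:** *$N_{v_d}(T)<K_dx/4$.*

Fix an optimal ar$\text{m}$ $i$, and let $E=\{N_i(T)\le x\}$. Raise its mean by $\Delta=1/(4\sqrt x)$, and call the resulting law $\mathbb P'$. On $E$ the regret is at least $\Delta T/2$, so (17) gives

$$\mathbb P'(E)\le8\sqrt x\,\bar R_T/T\le\delta^2/6.$$

The event $E$ depends on arm $i$ only through its first $x$ rewards. Their likelihood ratio $d\mathbb P/d\mathbb P'$ has second moment under $\mathbb P'$ at most $(1+\frac{16}3\Delta^2)^x\le3/2$. By Cauchy–Schwarz, $\mathbb P(E)\le\delta/2$.

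If $N_{v_d}(T)<K_dx/4$, then at least half of the optimal arms below $v_d$ have at most $x$ pulls. By Markov's inequality, this has probability at most $\delta$.

**Case b:** *$N_{v_{d+1}}(T)>K_{d+1}x'/4$.*

There are at least $K/(3K_{d+1})$ marked nodes of depth $d+1$. Together they receive at most $\bar R_T/\delta$ visits in expectation. By Markov's inequality and (17), this case has probability at most $12\bar R_T/(\delta Kx')\le\delta$. □

**Conclusion of the proof.** Let $T^*=Kx_0/4$. Since $\sum_{d<D}2\delta_d<1/4$, with probability at least $3/4$ no $H_d$ occurs. Applying (1) along the path then gives

$$N_{v_D}(T^*)\le x_D/4=2^{D-4}.$$

Fix marks and a path for which this last event has probability at least $3/4$.

Raise the mean of $v_D$ from $1/4$ to $1/2$. The probability of each of its reward values shrinks by a factor of at most $2$, and all other arms now have gap at least $1/8$. Hence

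$$\bar R_{T^*}\ge\frac34\,2^{-2^{D-4}}\,\frac{T^*}{16},\qquad\text{so}\qquad\frac{\bar R_{T^*}}{\sqrt{T^*}}\ge2^{D/2+gD-8}\sqrt K .$$

Since $\log(eT^*)\le C_a2^D\log K$ and $g\ge a$, this contradicts the assumed bound on $A$ when $c_a$ is small. □

## 7. Conclusions and future work

Running clusters as independent anytime learners preserves the MOSS rate for a bounded number of levels. Beyond that, the cost is exponential in the depth. It is $2^{D/4}$ for equal-sized clusters, up to polylogarithmic factors in $K$, and $2^{D/2}$ for the worst hierarchy. Sharing the global time with all clusters removes this cost.

Three questions remain open.

- Can the factor $D^C\log K$ in Theorem 1 be removed?
- Can a deterministic policy attain the exponent $1/4$?
- What is the rate when arms are assigned to clusters at random after the instance is chosen, as in ClusUCB? Our upper bounds apply to that setting, but our lower bounds use a fixed hierarchy.

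## References

Agarwal, A., Luo, H., Neyshabur, B., and Schapire, R. E. Corralling a band of bandit algorithms. In *COLT*, 2017.

Anonymous. UCB with clustering and improved exploration. Manuscript.

Arora, R., Marinov, T. V., and Mohri, M. Corralling stochastic bandit algorithms. In *AISTATS*, 2021.

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Coquelin, P.-A. and Munos, R. Bandit algorithms for tree search. In *UAI*, 2007.

Degenne, R. and Perchet, V. Anytime optimal algorithms in stochastic multi-armed bandits. In *ICML*, 2016.

Gore, A. and Kalyanakrishnan, S. Local indices are not enough: Synchrony and global information in bandit algorithms. *arXiv:2611.33056*, 2026.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

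Honda, J., Ito, S., and Tsuchiya, T. Follow-the-perturbed-leader achieves best-of-both-worlds for bandit problems. In *ALT*, 2023.

Kao, H., Wei, C.-Y., and Subramanian, V. Decentralized cooperative reinforcement learning with hierarchical information structure. In *ALT*, 2022.

Kocsis, L. and Szepesvári, C. Bandit based Monte-Carlo planning. In *ECML*, 2006.

Lattimore, T. The Pareto regret frontier for bandits. In *NIPS*, 2015.

Orseau, L. and Munos, R. Super-exponential regret for UCT, AlphaGo and variants. *arXiv:2405.04407*, 2024.

Shah, D., Xie, Q., and Xu, Z. Non-asymptotic analysis of Monte Carlo tree search. *arXiv:1902.05213*, 2019.

Silver, D. et al. Mastering the game of Go with deep neural networks and tree search. *Nature*, 529:484–489, 2016.

## Appendix

### A. Proof of Theorem 3

**Upper bound.** The first $K$ rounds pull each arm once and cost at most $\min(K,T)\le\sqrt{KT}$. In a later round, let $v_0,\dots,v_q$ be the internal nodes visited and $i$ the arm pulled. Let $I_v$ be the largest index at $v$. Then

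$$\mu^*-\mu_i=(\mu^*-I_{v_0})+\sum_{d<q}(I_{v_d}-I_{v_{d+1}})+(I_{v_q}-\mu_i).$$

We bound the three parts separately, writing $X_v=N_v(T)/K_v$.

*The root.* In round $t$, put $x=t/K$. For $u>0$ and $j\in\mathbb Z$, consider the event that a fixed optimal arm satisfies $\hat\mu_{*,s}+\psi_0(x,s)\le\mu^*-u$ for some $s\in[2^jx,2^{j+1}x)$. By (2), its probability is at most

$$\min(1,2^{j+1})\exp(-2^jxu^2).$$

Integrating over $u$ and summing over $j$ gives $\mathbb E(\mu^*-I_{v_0})_+\le C\sqrt{K/t}$. The total over all rounds is at most $C\sqrt{KT}$.

*Internal edges.* Suppose $v$ has depth $d$ and selects an internal child $v'$, which is receiving its $n$-th visit. The maximizing arm at $v$ lies below $v'$. Hence $I_v-I_{v'}\le f(n/K_{v'})$, where

$$f(x)=\sup_{s>0}\big(\psi_d(X_v,s)-\psi_{d+1}(x,s)\big)_+ .$$

The function $f$ is nonincreasing and vanishes for $x\ge X_v$. For $x<X_v$, put $r=\log(X_v/x)$ and $u=\log(x/s)$. The difference inside the supremum is at most

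$$2^{d/2}x^{-1/2}e^{u/2}\Big[\sqrt{(u+r)_+}-\sqrt{2u_+}-1\Big].$$

The bracket is at most $\sqrt r$, and it can be positive only if $u<r-\sqrt r$. For $u\ge0$, this follows from $\sqrt{u+r}-\sqrt{2u}\le(r-u)_+/\sqrt r$. For $u<0$, positivity requires $r>1$. Therefore

$$\int_0^\infty f(x)\,dx\le2^{d/2}\sqrt{X_v}\int_0^\infty\sqrt r\,e^{-\sqrt r/2}\,dr=32\cdot2^{d/2}\sqrt{X_v}.$$

Since $\sum_nf(n/K_{v'})\le K_{v'}\int_0^\infty f$, the edges leaving $v$ contribute at most $32\sqrt{2^dK_vN_v(T)}$.

*The arms.* If $i$ has parent $v$ of depth $d$ and $s$ previous pulls, the last term is at most $\hat\mu_{i,s}-\mu_i+\psi_d(X_v,s)$. Comparison with an integral gives

$$\sum_{s\le N_i(T)}\psi_d(X_v,s)\le2^{d/2}\big(\sqrt{2\pi X_v}+6\sqrt{N_i(T)}\big).$$

Summed over the leaf children of $v$, this is at most $9\sqrt{2^dK_vN_v(T)}$. With $\eta=\sqrt{K/T}$, the expected sum of the estimation errors is at most

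$$T\eta+K\int_\eta^\infty\sum_{s\ge1}e^{-2su^2}\,du\le T\eta+\frac K{2\eta}\le2\sqrt{KT}.$$

At each depth, Cauchy–Schwarz gives $\sum_v\sqrt{K_vN_v(T)}\le\sqrt{KT}$. Summing the geometric series over depths proves the upper bound.

**Lower bound.** Suppose $\bar R_T\le A\sqrt T$ for all $T$. By (16), $A\ge\sqrt K/4$, which settles $D\le3$.

Let $D\ge4$, and take $m_d$ and $\delta_d$ from Section 6. We use a version of the chain of (Coquelin & Munos, 2007), with internal nodes $v_0,\dots,v_{D-1}$. For $d\le D-2$, node $v_d$ has two children: $v_{d+1}$ and a Bernoulli arm of mean $m_d$. The last node has $K-D+1\ge K/2$ Bernoulli arms of mean $1/4$.

Fix $d\le D-2$, and temporarily set all means outside $v_d$ to zero. This does not change the law of $N^{v_d}_{v_{d+1}}(n)$. By (1),

$$N^{v_d}_{v_{d+1}}(n)\le N_{v_{d+1}}(n)+n-N_{v_d}(n).$$

Every pull counted on the right costs at least $\delta_d$. Hence $\mathbb E[N^{v_d}_{v_{d+1}}(n)]\le A\sqrt n/\delta_d$.

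Put $n_0=\lceil A^24^{2^D}\rceil$ and $n_{d+1}=\lfloor A\sqrt{n_d}/\delta_d^2\rfloor$. By Markov's inequality and (1), with probability at least $7/8$,

$$N_{v_{D-1}}(n_0)\le n_{D-1}\le A^2\Big(\frac{n_0}{A^2}\Big)^{2^{1-D}}\prod_{j\ge0}(64\cdot4^{j+2})^{2^{-j}}\le C_0A^2,$$

where $C_0$ is universal. On this event, at least three quarters of the bottom arms have at most $x=8C_0A^2/K$ pulls. So some fixed bottom arm has at most $x$ pulls with probability at least $1/2$.

Suppose $x\le2^{D-1}$, so that $n_0\ge2x$. Raising this arm's mean to $1/2$, as in Section 6, gives

$$2^{-x}n_0/32\le\bar R_{n_0}\le A\sqrt{n_0}\le2^{-2^D}n_0.$$

This forces $2^{2^{D-1}}\le32$, which is false for $D\ge4$. Thus $x>2^{D-1}$, and $A\ge c2^{D/2}\sqrt K$. □
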